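# Exact Stability Bounds and Global Convergence of Oja's PCA Subspace Rule

Claude

*Autonomous unpublished manuscript*

**For every gain sequence, we determine the largest norm that the weights of Oja's subspace rule can reach. This gives a necessary and sufficient stability condition, and the same method gives a sharp lower bound for the smallest singular value. Under a deterministic averaging condition on the inputs, stability is then shown to imply convergence to the PCA subspace from almost every initial matrix. The proposed extension of the stability theorem to componentwise nonlinearities is disproved.**

## 1 Introduction

Oja's subspace rule (Oja 1989) learns an $M$-dimensional principal component (PCA) subspace of inputs $x_k\in\mathbb R^L$. It updates an $L\times M$ weight matrix, $M\le L$, by

$$W_{k+1}=W_k+\mu_k(I-W_kW_k^T)x_kx_k^TW_k,\qquad \mu_k\ge0. \tag{1.1}$$

The weights are never normalized, so their boundedness needs proof. The theorem of Karhunen (1994) states that they are bounded if

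$$\mu_k\|x_k\|^2\le \frac{2}{\max(1,\|W_k\|^2-1)}\quad\text{for all }k. \tag{1.2}$$

For a single neuron, Zufiria (2002) and Yi *et al.* (2005) studied the recursion in which $x_kx_k^T$ is replaced by its mean. Chou and Wang (2020, Lemma 5.1) confined the squared norm of a single neuron to $[1-10\gamma,1+10\gamma]$, for unit inputs, a unit initial vector and gains at most $\gamma<0.1$.

The purpose of such bounds is to prove convergence. The averaged differential equation was analyzed globally by Yan *et al.* (1994) and Chen *et al.* (1998). For independent inputs, Chou and Wang (2020) obtained convergence rates for 1.1 with $M=1$. Allen-Zhu and Li (2017) and Huang *et al.* (2021) treated all $M$, for a different algorithm that orthonormalizes the weights. Tadić (2009) proved that bounded trajectories of a related gradient rule converge to stationary points, and noted that 1.1 can be handled similarly. Unstable stationary points are classically excluded by assuming that the noise excites them (Pemantle 1990). Muşat and Boumal (2026) and Qiu *et al.* (2026) use a generic initial point instead.

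Theorem 1 below replaces 1.2 by an exact criterion and bounds the weights from both sides. Theorem 2 strengthens boundedness to convergence, for every $M$ and without independence or excitation assumptions. Both are proved for the more general rule

$$W_{k+1}=W_k+(I-W_kW_k^T)A_kW_k,\qquad A_k=A_k^T\succeq0, \tag{1.3}$$

which includes minibatch learning. Rule 1.1 is the case $A_k=\mu_kx_kx_k^T$, where $\|A_k\|=\mu_k\|x_k\|^2$.

We write $\|\cdot\|$ for Euclidean and operator norms and $|\cdot|$ for the Frobenius norm. We put $G_k=W_k^TW_k$ and $Y_k=W_kW_k^T$.

## 2 The Main Theorem

For $\theta>0$ and $\gamma\ge0$, define

$$\Phi(\theta,\gamma)=\max_{0\le u\le\gamma\theta}\phi(u),\qquad \phi(u)=\theta(1-u)^2+(2+\gamma)u-2u^2. \tag{2.1}$$

**Theorem 1.** *Let $\gamma_k\ge0$ be any sequence, let $\theta_1=\|W_1\|^2>0$, and put $\theta_{k+1}=\Phi(\theta_k,\gamma_k)$.*

*(a) If $\|A_k\|\le\gamma_k$ for all $k$, then $\|W_k\|^2\le\theta_k$ for all $k$. If $\operatorname{rank}W_1<L$, in particular if $M<L$, there are unit inputs for which 1.1 with $\mu_k=\gamma_k$ gives $\|W_k\|^2=\theta_k$ for all $k$. For such $W_1$, rule 1.1 with $\mu_k=\gamma_k/\|x_k\|^2$ is therefore stable for all inputs if and only if the sequence $\theta_k$ is bounded.*

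*(b) For $\gamma>0$, the equality $\Phi(\theta,\gamma)=\theta$ holds exactly when*

$$1+\gamma/2\le\theta\le1+2/\gamma. \tag{2.2}$$

*Let $\gamma_k=\gamma>0$ be constant. If $\gamma\max(1,\theta_1-1)\le2$, then $\theta_k$ is nondecreasing with limit $\theta_*=\max(\theta_1,1+\gamma/2)$. Otherwise $\theta_k\to\infty$.*

*(c) In the bounded case of (b), put*

$$m_*=1-\frac{\gamma(\theta_*-1)}{2-\gamma\theta_*}\quad\text{if }\gamma(2\theta_*-1)<2,\qquad m_*=0\quad\text{otherwise}.$$

*If $\|A_k\|\le\gamma$ for all $k$, then $G_k\succeq\min(\lambda_{\min}(G_1),m_*)I$ for all $k$. In particular, if $G_1=I$, the eigenvalues of all $G_k$ lie in*

$$\Big[1-\frac{\gamma^2}{4-2\gamma-\gamma^2},\,1+\frac\gamma2\Big]\quad(0<\gamma<1),\qquad\Big[0,\,1+\frac\gamma2\Big]\quad(1\le\gamma\le2). \tag{2.3}$$

*For $2\le M<L$, neither endpoint in 2.3 can be improved, even for rule 1.1.*

**Proof.** Consider one step, omit the index $k$, and put $B=W^TAW$. The new weight matrix is $W_+=W(I-B)+AW$, so

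$$G_+=(I-B)G(I-B)+2B(I-B)+W^TA^2W. \tag{2.4}$$

Suppose that $\|W\|^2\le\theta$ and $\|A\|\le\gamma$. From $WW^T\preceq\theta I$ and $A^2\preceq\gamma A$ we get

$$0\preceq B\preceq\gamma\theta I,\qquad B^2/\theta\preceq W^TA^2W\preceq\gamma B. \tag{2.5}$$

Hence $G_+\preceq\phi(B)\preceq\Phi(\theta,\gamma)I$, and the bound in (a) follows by induction.

To attain it, suppose that $\|W\|^2=\theta$ and $\operatorname{rank}W<L$. Take unit vectors $e,z$ with $Ge=\theta e$ and $W^Tz=0$, and put

$$x=\theta^{-1/2}We\cos\alpha+z\sin\alpha,\qquad A=\gamma xx^T.$$

Then $\|x\|=1$, $W^TA^2W=\gamma B$, and $B=uee^T$ with $u=\gamma\theta\cos^2\alpha$. By 2.4, this step replaces the eigenvalue $\theta$ of $G$ by $\phi(u)$ and leaves the other $M-1$ eigenvalues unchanged. Choose $\alpha$ so that $\phi(u)=\Phi(\theta,\gamma)$, which is at least $\phi(0)=\theta$. Since $W_+$ is a left multiple of $W$, the rank does not increase, and the construction can be repeated. This proves (a).

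For (b), write $\phi(u)-\theta=uh(u)$. The function $h$ is affine, with

$$h(0)=2+\gamma-2\theta,\qquad h(\gamma\theta)=(\theta-1)\,[\gamma(\theta-1)-2].$$

Thus $\Phi(\theta,\gamma)=\theta$ exactly when both values are nonpositive, which is 2.2. The function $\Phi$ is continuous and nondecreasing in $\theta$, and $\Phi(\theta,\gamma)\ge\theta$. So $\theta_k$ tends monotonically to the least fixed point in $[\theta_1,\infty)$, or to infinity if there is none. This proves (b).

For (c), take $\theta=\theta_*$ and suppose that $G\succeq mI$ with $0\le m\le1$. By 2.4 and 2.5,

$$G_+-mI\succeq B\,[\,2(1-m)I-(2-m-1/\theta)B\,]. \tag{2.6}$$

On an eigenvector of $B$ with eigenvalue $u\in[0,\gamma\theta]$, the bracket is affine in $u$. It is nonnegative at $u=0$, and at $u=\gamma\theta$ it equals

$$\kappa(m)=2+\gamma-2\gamma\theta-m(2-\gamma\theta).$$

If $m_*>0$, then $\gamma\theta<2$ and $\kappa(m)\ge0$ for $m\le m_*$. The lower bound follows by induction. It is trivial if $m_*=0$.

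It remains to show that 2.3 is sharp. The upper endpoint $\theta=1+\gamma/2$ is sharp by (a) and (b). Let $\mathcal R$ be the closure of the set of matrices reachable from $W_1$ with unit inputs and gain $\gamma$. This set is compact, and every such step maps it into itself. Let $m\le1$ be the minimum of $\lambda_{\min}(G)$ on $\mathcal R$, and suppose that $m>m_*$. Since $\kappa(m_*)\le0$ and $\kappa(1)=-\gamma^2/2$, we have $\kappa(m)<0$.

Apply the inputs constructed in (a) to a minimizer, and pass to a limit point. As $M\ge2$, we obtain $W\in\mathcal R$ and orthonormal vectors $e_1,e_2$ with $Ge_1=\theta e_1$ and $Ge_2=me_2$. Now use the unit input

$$x=\theta^{-1/2}We_1\cos\alpha+m^{-1/2}We_2\sin\alpha.$$

Its output is $y=W^Tx=\sqrt\theta\,e_1\cos\alpha+\sqrt m\,e_2\sin\alpha$, and $B=\gamma yy^T$. Equation 2.4 becomes

$$G_+-mI=(I-B)(G-mI)(I-B)+[\,2+\gamma-2m-(2-m)\gamma\|y\|^2\,]B.$$

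The bracket tends to $\kappa(m)$ as $\alpha\to0$, so it is negative for some small $\alpha>0$. Choose $z\ne0$ in the plane of $e_1,e_2$ such that $(I-B)z$ is a multiple of $e_2$. Then $y^Tz\ne0$. Indeed, otherwise $Bz=0$ and $z$ is a multiple of $e_2$, whereas $y^Te_2\ne0$. It follows that $z^T(G_+-mI)z<0$, contrary to the definition of $m$. □

Karhunen's theorem follows by applying the one-step bound with $\theta=\max(2,\|W_k\|^2)$ and $\gamma=2/(\theta-1)$, which satisfy 2.2.

Part (c) reveals a second critical gain. For orthonormal initial weights and $2\le M<L$, boundedness is guaranteed exactly for $\gamma\le2$, but uniform linear independence of the weight vectors only for $\gamma<1$.

The bound in (a) is also exact for random data. Let $M<L$ and $\mu_k=\gamma_k$, and let the inputs be independent with full support on the unit sphere. By continuity, $\theta_k$ is then the essential supremum of $\|W_k\|^2$.

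## 3 Numerical Examples

Let $G_1=I$ and $2\le M<L$. Karhunen (1994) suggests values of $\mu_k\|x_k\|^2$ between about $1/2$ and $1$, for which his theorem confines the eigenvalues of $G_k$ to $[0,2]$. The exact interval is $[10/11,5/4]$ for $\gamma=1/2$ and $[0,3/2]$ for $\gamma=1$.

Next take $\gamma_k=c/k$, so that $\theta_2=1+c^2/4$. Condition 1.2 fails for every $c>2$, but Theorem 1 still decides stability.

- For $c=5/2$, the value $\theta_2=41/16$ satisfies 2.2 for all later gains. The rule is stable.
- For $c=3$, we have $\gamma_2(\theta_2-1)>3$. Since $\phi(\gamma\theta)=\theta[\gamma(\theta-1)-1]^2$, induction gives $\gamma_k(\theta_k-1)\ge3$ and $\theta_{k+1}\ge4\theta_k$ for all $k\ge2$. The rule is unstable.

Finally, the argument in Karhunen (1994) restricts the worst input to the eigenvectors of $Y_k$, and this step is not valid. For $W=(1/2,1)^T$ and $\mu=1$, unit eigenvectors give $\|W_+\|^2=45/64$ or $80/64$, while $x=(1,0)^T$ gives $85/64$. Section 2 therefore also supplies a complete proof of the original theorem.

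## 4 From Stability to Convergence

In this section $A_k$ is a fixed sequence that does not depend on $W_1$. Let $R\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_L$ with $\lambda_M>0$. Put $\sigma=\lambda_M-\lambda_{M+1}$, where $\lambda_{L+1}=0$. Let $\mathcal P$ be the set of orthogonal projectors onto $M$-dimensional PCA subspaces of $R$. If $\sigma>0$, it consists of a single projector $P$.

Take numbers $\eta_k>0$ with $\sum\eta_k=\infty$, and put $t_k=\sum_{i<k}\eta_i$. As in Kushner and Clark (1978), we measure the averaging error over windows of unit length:

$$\epsilon_n=\max_{l\ge n,\ t_l<t_n+1}\Big\{\eta_l+\Big\|\sum_{k=n}^l(A_k-\eta_kR)\Big\|\Big\}. \tag{4.1}$$

"Almost every" refers to Lebesgue measure.

**Theorem 2.** *(a) If $\epsilon_n\to0$, then $\operatorname{dist}(Y_k,\mathcal P)\to0$ for almost every $W_1$ whose trajectory under 1.3 is bounded.*

*(b) Suppose also that $\epsilon_n=O(r_n)$, where $r_n>0$ and $e^{\beta t_n}r_n$ is eventually nondecreasing for some $0\le\beta<\sigma$. Then $\|Y_k-P\|=O(r_k)$ for almost every such $W_1$.*

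*(c) If $\sigma>0$, there are $\epsilon_*,C>0$, depending only on $R$ and $M$, with the following property. If $\epsilon=\sup_n\epsilon_n\le\epsilon_*$, then $\limsup_k\|Y_k-P\|\le C\epsilon$ for almost every $W_1$ with $I/2\preceq G_1\preceq2I$.*

**Proof.** Steps 1 and 2 follow the differential equation method (Kushner and Clark 1978; Benaïm 1999). Step 3 is an invariant cone argument. The plan of finding a null set of trapped states and pulling it back to time 1 is also that of Muşat and Boumal (2026) and Qiu *et al.* (2026). Their local theorems concern orbits that stay near one equilibrium, whereas here an orbit may drift along a continuum of equilibria.

Each update $W\mapsto W+(I-WW^T)A_kW$ is polynomial, and its Jacobian determinant at $W=0$ is $\det(I+A_k)^M\ne0$. It is therefore a local diffeomorphism outside a closed null set. Consequently, *preimages of null sets under $W_1\mapsto W_k$ are null.*

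Fix $\theta\ge2$, and define the compact sets

$$\mathcal B=\{Y:0\preceq Y\preceq\theta I\},\qquad \mathcal K=\{WW^T:\theta^{-1}I\preceq W^TW\preceq\theta I\}.$$

The set $\mathcal B$ is convex, and $\mathcal K\subset\mathcal B$ consists of matrices of rank $M$. Distances are measured in the Frobenius norm. Constants $C$ depend only on $R,M,\theta$.

*Step 1: Averaging.* Put $f_A(Y)=AY+YA-2YAY$. Rule 1.3 gives

$$Y_{k+1}=Y_k+f_{A_k}(Y_k)+(I-Y_k)A_kY_kA_k(I-Y_k), \tag{4.2}$$

which we regard as a recursion on all symmetric matrices. Let $\Psi^t$ be the flow of the Riccati equation $\dot Y=f_R(Y)$, and put $\Psi=\Psi^1$. Differentiation verifies the known solution formula (cf. Yan *et al.* 1994)

$$\Psi^t(WW^T)=e^{tR}W\,[I+W^T(e^{2tR}-I)W]^{-1}W^Te^{tR},\qquad t\ge0. \tag{4.3}$$

It holds for any number of columns, so solutions starting in $\mathcal B$ exist for all $t\ge0$.

Let $n_1=1$, and let $n_{j+1}$ be the first $n$ with $t_n\ge t_{n_j}+1$. Let $\Psi_j$ be the composition of the maps 4.2 for $n_j\le k<n_{j+1}$, and put $Z_j=Y_{n_j}$. We claim that, when $\epsilon_{n_j}$ is small enough,

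$$|\Psi_j(Y)-\Psi(Y)|+\|D\Psi_j(Y)-D\Psi(Y)\|\le C\epsilon_{n_j}\qquad(Y\in\mathcal B), \tag{4.4}$$

$$|Y_k-\Psi^{t_k-t_{n_j}}(Z_j)|\le C\epsilon_{n_j}\qquad(Z_j\in\mathcal B,\ n_j\le k\le n_{j+1}). \tag{4.5}$$

Write $\epsilon=\epsilon_{n_j}\le1$. The window has length between $1$ and $1+\epsilon$, and within it $\|A_k\|\le C\epsilon$. Positivity gives $\sum\|A_k\|\le\operatorname{tr}\sum A_k\le C$, so $\sum\|A_k\|^2\le C\epsilon$.

Let $z=(Y,\Delta)$ consist of a point and a tangent vector, initially with $Y\in\mathcal B$ and $|\Delta|\le1$. On bounded sets, 4.2 and its derivative take the form

$$z_{k+1}=z_k+F_{A_k}(z_k)+O(\|A_k\|^2),\qquad F_A(z)=(f_A(Y),Df_A(Y)\Delta).$$

Here $F_A(z)$ is linear in $A$ and polynomial in $z$. Let $\bar z_k$ be the solution of $\dot z=F_R(z)$ with the same initial value, at time $t_k-t_{n_j}$. It is uniformly bounded, and $|\bar z_{k+1}-\bar z_k|\le C\eta_k$. Summation by parts and 4.1 give

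$$\bar z_l-\bar z_{n_j}=\sum_{k=n_j}^{l-1}\eta_kF_R(\bar z_k)+O(\epsilon)=\sum_{k=n_j}^{l-1}F_{A_k}(\bar z_k)+O(\epsilon).$$

As long as the earlier differences are at most 1, it follows that

$$|z_l-\bar z_l|\le C\epsilon+C\sum_{k=n_j}^{l-1}\|A_k\|\,|z_k-\bar z_k|.$$

For small $\epsilon$, Gronwall's inequality and induction give $|z_l-\bar z_l|\le C\epsilon$ throughout the window. Changing the final flow time to 1 costs another $C\epsilon$. This proves 4.4 and 4.5.

*Step 2: Approach to the equilibria.* For $Y\succeq0$ of rank $M$, let $P_Y$ be the projector onto its range, and put $\ell(Y)=\operatorname{tr}(RP_Y)$. Both are continuous on these matrices. By 4.3, $P_{\Psi^t(Y)}=\Psi^t(P_Y)$, so along the flow

$$\dot\ell=2\,|(I-P_Y)RP_Y|^2.$$

Thus $\ell(\Psi(Y))\ge\ell(Y)$, and equality forces the range of $Y$ to be $R$-invariant. In that case $\ell(Y)$ belongs to the finite set $\Sigma$ of sums of $M$ eigenvalues of $R$.

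The compact set

$$\mathcal E=\{Y\in\mathcal K:RY=RP_Y=P_YR\}$$

consists of zeros of $f_R$. If $Y\in\mathcal E$ and $\ell(Y)=\lambda_1+\dots+\lambda_M$, then $R$ is invertible on the range of $Y$, so $Y=P_Y\in\mathcal P$. Since $\Sigma$ is finite, $\mathcal E'=\mathcal E\setminus\mathcal P$ is compact too.

We claim that for each $\delta>0$ there is $\omega>0$ with the following property. *Any sequence $Z_j\in\mathcal K$ that eventually satisfies $|Z_{j+1}-\Psi(Z_j)|\le\omega$ eventually stays within $\delta$ of $\mathcal E$.*

Suppose not. Then there are such sequences $Z^{(i)}$, with $\omega_i\to0$, each of which is infinitely often farther than $\delta$ from $\mathcal E$. Let $a_i$ and $b_i$ be the lower and upper limits of $\ell(Z_j^{(i)})$ as $j\to\infty$.

First, $b_i-a_i\to0$. Otherwise infinitely many of the intervals $(a_i,b_i)$ contain a fixed interval $[a,b]$, $a<b$, disjoint from $\Sigma$. On $\mathcal K\cap\ell^{-1}[a,b]$, the function $\ell\circ\Psi-\ell$ has a positive minimum. Also, $\ell$ is uniformly continuous on $\mathcal K\cup\Psi(\mathcal K)$. So for large $i$, every late step starting with $\ell\in[a,b]$ increases $\ell$, and no late step lowers $\ell$ by more than $b-a$. The inequality $\ell\ge a$ is then preserved at late times, contradicting $a_i<a<b_i$.

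Now choose $j_i>i$ with $\operatorname{dist}(Z^{(i)}_{j_i},\mathcal E)>\delta$. Take it so large that, from index $j_i-i$ on, the error bound holds and $\ell\in[a_i-1/i,b_i+1/i]$. Along a diagonal subsequence, $Z^{(i)}_{j_i-n}\to X_n\in\mathcal K$ for every $n\ge0$. Then $\Psi(X_{n+1})=X_n$, and $\ell(X_n)$ is constant. Hence all $X_n$ have the same $R$-invariant range.

On that range, $N=Y^{-1}-I$ obeys $\dot N=-RN-NR$, so

$$X_0^{-1}-I=e^{-nR}(X_n^{-1}-I)e^{-nR}.$$

Multiply by $R$ and let $n\to\infty$. As $Re^{-nR}\to0$ and $\|X_n^{-1}\|\le\theta$, we get $RX_0=RP_{X_0}$. Thus $X_0\in\mathcal E$, a contradiction.

*Step 3: Orbits near $\mathcal E'$.* For $S\in\mathcal E$ we have $D\Psi(S)=e^{\mathcal L_S}$, where

$$\mathcal L_S\Delta=K\Delta+\Delta K,\qquad K=R-2RS=R(I-2P_S).$$

The operator $\mathcal L_S$ is self-adjoint, and its spectrum lies in the fixed finite set $\{\pm\lambda_i\pm\lambda_j\}$. Its spectral projector $\Pi_S$ for the positive eigenvalues is therefore a fixed polynomial in $\mathcal L_S$, and hence Lipschitz in $S$. Put

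$$q_S(\Delta)=|\Pi_S\Delta|-|\Delta-\Pi_S\Delta|.$$

This function is 2-Lipschitz in $\Delta$, is at most $|\Delta|$, and satisfies $|q_S(\Delta)-q_{S'}(\Delta)|\le C|S-S'||\Delta|$. The map $e^{\mathcal L_S}$ expands the range of $\Pi_S$ by a uniform factor greater than 1, and does not expand its kernel. Since $q_S(\Delta)>0$ implies $|\Pi_S\Delta|\ge|\Delta|/2$, there is $\nu=\nu(R)>0$ such that

$$q_S(e^{\mathcal L_S}\Delta)\ge q_S(\Delta)+4\nu|\Delta|\quad\text{whenever }q_S(\Delta)>0. \tag{4.6}$$

Fix $\rho>0$ such that $\|D\Psi(Y)-D\Psi(Y')\|\le\nu/2$ for all $Y,Y'\in\mathcal B$ with $|Y-Y'|\le2\rho$. Let $\delta\le\rho$ be sufficiently small in terms of $R,M,\theta$. Suppose that $\epsilon_{n_j}\le\delta$ for $j\ge J$. Since $\Psi$ fixes $\mathcal E$ pointwise, 4.4 gives, for $j\ge J$,

$$|\Psi_j(Y)-Y|\le C\delta\quad\text{if }Y\in\mathcal K\text{ and }\operatorname{dist}(Y,\mathcal E)\le\delta. \tag{4.7}$$

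Call an orbit $(Z_j)_{j\ge J}$ of the maps $\Psi_j$ *trapped* if it stays in $\mathcal K$ and within $\delta$ of $\mathcal E'$. Take two trapped orbits $Z_j,Z_j'$, and let $S_j\in\mathcal E'$ be a nearest point to $Z_j$. Put $\Delta_j=Z_j'-Z_j$ and $q_j=q_{S_j}(\Delta_j)$. By 4.7, both $|S_{j+1}-S_j|$ and $|\Delta_{j+1}-\Delta_j|$ are at most $C\delta$. We show that

$$|\Delta_J|\le\rho\quad\text{implies}\quad q_J\le0. \tag{4.8}$$

Suppose that $|\Delta_j|\le\rho$ and $q_j>0$. Integrating $D\Psi_j$ along the segment from $Z_j$ to $Z_j'$ and using 4.4 gives $|\Delta_{j+1}-e^{\mathcal L_{S_j}}\Delta_j|\le\nu|\Delta_j|$. In particular, $|\Delta_{j+1}|\le C|\Delta_j|$. By 4.6,

$$2\nu|\Delta_j|\le q_{S_j}(\Delta_{j+1})-q_j\le2|\Delta_{j+1}-\Delta_j|\le C\delta.$$

Hence $|\Delta_{j+1}|\le C\delta\le\rho$. Moreover, changing $S_j$ to $S_{j+1}$ gives

$$q_{j+1}\ge q_j+(2\nu-C\delta)|\Delta_j|\ge(1+\nu)q_j.$$

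Both assumptions thus persist, and $q_j\to\infty$. This contradicts $q_j\le|\Delta_j|\le\rho$ and proves 4.8.

*Step 4: Trapped states form a null set.* Let $\mathcal N_J$ be the closed set of matrices $W$ for which the orbit starting from $Z_J=WW^T$ is trapped. Take $W\in\mathcal N_J$, with nearest point $S\in\mathcal E'$.

The range of $S$ is $R$-invariant but is not a PCA subspace. So $R$ has unit eigenvectors $a$, orthogonal to this range, and $b$, inside it, with the eigenvalue of $a$ strictly larger. Then $ab^T+ba^T$ is an eigenvector of $\mathcal L_S$ with positive eigenvalue, and $q_S(ab^T+ba^T)=\sqrt2$.

Choose $v$ with $Wv=P_{WW^T}b$. For small $\delta$ we have $\|Wv-b\|\le1/4$, by uniform continuity of $P_Y$ on $\mathcal K$. With $H=av^T$, it follows that

$$q_S(HW^T+WH^T)\ge\sqrt2-1>0.$$

By continuity and positive homogeneity of $q_S$, the matrix $W'=W+\tau H'$ satisfies $q_S(W'W'^T-WW^T)>0$ for all $H'$ in a ball around $H$ and all $\tau$ in some interval $(0,\tau_0)$. By 4.8, an open truncated cone with vertex $W$ misses $\mathcal N_J$. Thus no point of $\mathcal N_J$ is a density point, and $\mathcal N_J$ is null by Lebesgue's density theorem.

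*Step 5: Conclusion.* For small $\delta$, 4.7 prevents jumps between the $\delta$-neighborhoods of the disjoint compact sets $\mathcal P$ and $\mathcal E'$. Apply Step 2, and discard the preimages of the countably many null sets $\mathcal N_J$. We obtain the following statement.

(∗) *For every $\delta>0$ there is $\epsilon_0=\epsilon_0(R,M,\theta,\delta)>0$ such that, if $\limsup\epsilon_n<\epsilon_0$, then $Z_j$ eventually stays within $\delta$ of $\mathcal P$ for almost every $W_1$ with all $Y_k\in\mathcal K$.*

To prove (a), note that for almost every $W_1$ all $W_k$ have rank $M$, because rank-deficient matrices form a null set. Also $\|A_k\|\le(1+\|R\|)\epsilon_k\to0$. On a bounded trajectory we therefore have $\|W_k^TA_kW_k\|\le1/2$ eventually. From then on, 2.6 preserves every bound $G_k\succeq mI$ with $0<m\le1/2$. So all $Y_k$ lie in $\mathcal K$ for some integer $\theta$.

Applying (∗) to all integers $\theta\ge2$ and to $\delta=1,1/2,1/3,\dots$ gives $d_j:=\operatorname{dist}(Z_j,\mathcal P)\to0$. By 4.5,

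$$\operatorname{dist}(Y_k,\mathcal P)\le C(d_j+\epsilon_{n_j})\qquad(n_j\le k\le n_{j+1}), \tag{4.9}$$

and (a) follows.

Now let $\sigma>0$ and $Q=I-P$. On the subspace $\{\Delta:Q\Delta Q=0\}$, the eigenvalues of $\mathcal L_P$ are $-\lambda_i-\lambda_j$ for $i,j\le M$ and $\lambda_j-\lambda_i$ for $i\le M<j$. All are at most $-\sigma$. If $Y$ has rank $M$ and is near $P$, the Schur complement of its block on the range of $P$ vanishes, so $QYQ=O(|Y-P|^2)$. Thus, for any $0<\beta'<\sigma$, we have $|\Psi(Y)-P|\le e^{-\beta'}|Y-P|$ for $Y\in\mathcal K$ near $P$. Once $d_j$ is small, 4.4 gives

$$d_{j+1}\le e^{-\beta'}d_j+C\epsilon_{n_j}. \tag{4.10}$$

For (b), choose $\beta'>\beta$. For large $j$ and $n_j\le k\le n_{j+1}$, we have $r_{n_j}\le e^{\beta(1+\epsilon_{n_j})}r_k$. Dividing 4.10 by $r_{n_{j+1}}$ shows that $d_j/r_{n_j}$ is bounded, and 4.9 gives the rate.

For (c), take $\theta=2$ and $\beta'=\sigma/2$, and choose $\delta$ so that 4.10 holds for $d_j\le\delta$. Take $\epsilon_*<\epsilon_0$ so small that $\|A_k\|\le1/2$. Theorem 1 keeps all $Y_k$ in $\mathcal K$. The assertion follows from (∗), 4.10 and 4.9. □

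Theorems 1 and 2 together give convergence with no boundedness hypothesis.

**Corollary 1.** *Let $x_k$ be any sequence for which $R_k=k^{-1}\sum_{i\le k}x_ix_i^T$ converges to a matrix $R$ with $\lambda_M>0$. Use 1.1 with $\mu_k=\min(c/k,\,2/\|x_k\|^2)$, $c>0$. Then $\operatorname{dist}(Y_k,\mathcal P)\to0$ for almost every $W_1$ with $\|W_1\|^2\le2$.*

*Suppose also that $\|R_k-R\|=O(r_k)$, where eventually $r_k>0$ is nonincreasing and $k^\alpha r_k$ is nondecreasing, for some $\alpha\in[0,1]$ with $\alpha<c\sigma$. Then $\|Y_k-P\|=O(r_k)$ for almost every such $W_1$.*

**Proof.** Theorem 1 gives $\|W_k\|^2\le2$. With $E_k=R_k-R$, we have

$$(x_kx_k^T-R)/k=E_k-E_{k-1}+E_{k-1}/k.$$

Hence $\|x_k\|^2/k\to0$, and $\mu_k=c/k$ eventually. Take $\eta_k=c/k$. Summing the identity over a window gives $\epsilon_n=O(1/n+\sup_{k\ge n-1}\|E_k\|)$, which tends to zero. Under the additional assumptions it is $O(r_n)$, and Theorem 2(b) applies with $\beta=\alpha/c$, because $e^{\alpha/n}\ge(1+1/n)^\alpha$. □

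By the ergodic theorem and Fubini's theorem, convergence is almost sure for every stationary ergodic input with finite second moments and $\lambda_M>0$, when $W_1$ is drawn independently from a density on $\{\|W\|^2\le2\}$. For i.i.d. inputs with finite fourth moments and $c\sigma>1/2$, the law of the iterated logarithm gives the rate $O(\sqrt{\log\log k/k})$.

Theorem 2(c) covers a small constant gain $\mu$ with repeated passes over a finite data set, in any order within each pass. In that case $\epsilon=O(\mu)$, so the limiting error is $O(\mu)$.

## 5 Instability of the Nonlinear Generalization

Corollary 1 of Karhunen (1994) asserts that 1.2 also stabilizes the rule

$$W_{k+1}=W_k+\mu_k(I-W_kW_k^T)x_k\,g(x_k^TW_k), \tag{5.1}$$

where $g$ is odd, acts componentwise, and satisfies $|g(t)|\le|t|$. The argument assigns a different effective gain to each column, which the linear theorem does not allow. The assertion itself is false.

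**Theorem 3.** *Let $g$ be odd, nonnegative on $(0,\infty)$, and not linear. There is an $M$, equal to 3 for $g=\tanh$, such that the following holds for every $L>M$. There are a matrix $W_1$ with $I\preceq G_1\preceq2I$ and a way of choosing inputs $x_k$ of constant norm from $W_k$, such that 5.1 gives $\|W_k\|\to\infty$ whenever $\mu_k\ge0$ and $\sum\mu_k=\infty$.*

**Proof.** We reduce 5.1 exactly to an LMS recursion with a nonlinear regressor. The destabilizing pattern for such recursions is taken from adaptive filtering (Sethares *et al.* 1988; Sethares 1992).

Choose $s,t>0$ with $g(s)/s<g(t)/t$, and positive integers $p,q$ with $g(s)/g(t)<q/p<s/t$. Let $M=p+q$, and let $y$ have $p$ entries $s$ and $q$ entries $-t$. With $\mathbf 1$ the vector of ones,

$$a=\mathbf 1^Ty>0,\qquad b=-\mathbf 1^Tg(y)>0.$$

For $g=\tanh$, take $y=(3,-1,-1)^T$.

Start with $G_1=I+v_1v_1^T$, where $\|v_1\|\le1$ and $\mathbf 1^Tv_1>0$. Suppose that $G_k=I+v_kv_k^T$. The $M$ cyclic shifts of $y$ sum to $a\mathbf 1$, so one of them, $y_k$, satisfies $y_k^Tv_k\ge a\mathbf 1^Tv_k/M$.

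Since $G_k\succeq I$, the vector $W_kG_k^{-1}y_k$ has norm at most $\|y\|$. Adding a vector orthogonal to the columns of $W_k$, we obtain $x_k$ with $W_k^Tx_k=y_k$ and $\|x_k\|=\|y\|$. The residual $d=x_k-W_ky_k$ satisfies

$$W_k^Td=-(y_k^Tv_k)v_k,\qquad\|d\|^2=(y_k^Tv_k)^2.$$

Expanding $W_{k+1}=W_k+\mu_kd\,g(y_k)^T$ now gives

$$G_{k+1}=I+v_{k+1}v_{k+1}^T,\qquad v_{k+1}=v_k-\mu_k(y_k^Tv_k)g(y_k).$$

Therefore $\mathbf 1^Tv_{k+1}\ge(1+\mu_kab/M)\mathbf 1^Tv_k$, and $\|W_k\|^2=1+\|v_k\|^2\to\infty$. □

In particular, let $\mu_k$ be any fixed positive fraction of the largest gain allowed by 1.2. Bounded weights would imply $\sum\mu_k=\infty$, so the weights are unbounded.

A nonlinearity that multiplies all outputs by a common factor in $[0,1]$, such as $y\mapsto y\tanh(\|y\|)/\|y\|$, only reduces $A_k$ in 1.3. It obeys all the bounds of Theorem 1.

## 6 Concluding Remarks

For $M<L$, the stability of Oja's subspace rule under arbitrary inputs is decided exactly by the scalar recursion of Theorem 1. With the gains of Corollary 1, the rule finds a PCA subspace from almost every admissible initial matrix whenever the sample correlation matrix converges to a limit of rank at least $M$. This is a strict convergence theorem of the kind that Karhunen (1994) left open. An exceptional set is unavoidable, since the rank of $W_k$ never increases.

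Theorem 2 concerns $W_kW_k^T$ rather than the individual weight vectors, and it is asymptotic. It does not bound the initial transient, as the finite-sample results cited in Section 1 do in their settings.
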